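# How Singular Can the Covariance Be? Rank Bounds from the Trace and the Smallest Sparse Eigenvalue at Small Linear Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the rank of a $d\times d$ positive semidefinite matrix can be when its trace is $d$ and its smallest $s$-sparse eigenvalue is at least $\lambda\in[1/2,1)$. Nothing is assumed about the largest sparse eigenvalue. For $s=\lfloor\sigma d\rfloor$, in the limit $d\to\infty$ followed by $\sigma\to0$, we prove a lower bound close to the rank of the Gaussian construction. The least rank lies between $8.15$ and $10.36$ times $s\log(d/s)$ for $\lambda=1/2$. It equals $\left(\frac{4}{\delta^2}-\frac{8}{3\delta}+O(1)\right)s\log(d/s)$ for $\lambda=1-\delta$.

## 1 Statement of the Results

For a positive semidefinite $C\in\mathbb R^{d\times d}$, let

$$\mu_s^2(C)=\min\{z^\top Cz:\ \|z\|_2=1,\ \|z\|_0\le s\}.$$

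The errata to Mahdavi et al. (2015) derive a minimax lower bound for exponentially concave optimization from a covariance matrix with $\operatorname{tr}(C)=d$ and $\mu_s^2(C)\ge1/2$. There $s=2c_1d$ for a small $c_1$, and $C$ has to be singular to rule out strong convexity. A random matrix of rank $O(s\log d)$ is used.

We ask how singular such a matrix can be. Only a lower sparse eigenvalue is required, so the matrix may be far from a restricted isometry. For example, passing to $(1-c)C+c\mathbf 1\mathbf 1^\top$ adds at most one to the rank and loses at most a factor $1-c$ in $\mu_s^2$, yet it creates a sparse eigenvalue of at least $cs$. Can this freedom save much rank?

We show that it saves little. Define

$$\psi(x)=x-1-\log x,\qquad \Psi(\lambda)=\max_{\lambda\le r\le1}\left\{\psi(r)+(1-r)\left(\frac1\lambda-\frac1r\right)\right\}.$$

**Theorem 1.** *Let $1/2\le\lambda<1$ and $0<\kappa<2/\Psi(\lambda)$. For every sufficiently small $\sigma>0$ there is $d_0$ such that the following holds for $d\ge d_0$ and $s=\lfloor\sigma d\rfloor$. Every positive semidefinite $C\in\mathbb R^{d\times d}$ with $\operatorname{tr}(C)=d$ and $\mu_s^2(C)\ge\lambda$ satisfies*

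$$\operatorname{rank}(C)\ge\kappa\, s\log(1/\sigma).$$

The upper bound we compare with is a standard property of Gaussian matrices; see Bah and Tanner (2014).

**Proposition 2.** *Let $0<\lambda<1$ and $\kappa>2/\psi(\lambda)$. With the same quantifiers on $\sigma$ and $d$, some positive semidefinite $C$ has $\operatorname{tr}(C)=d$, $\mu_s^2(C)\ge\lambda$ and $\operatorname{rank}(C)\le\kappa s\log(1/\sigma)$.*

Section 4 shows that the two thresholds differ by at most $4/\lambda^2$. For $\lambda=1-\delta$, both are therefore $4/\delta^2-8/(3\delta)+O(1)$. Some values, rounded outward, are:

| $\lambda$ | necessary: $2/\Psi(\lambda)$ | sufficient: $2/\psi(\lambda)$ |
|---|---|---|
| $1/2$ | $8.15$ | $10.36$ |
| $3/4$ | $50.1$ | $53.1$ |
| $9/10$ | $369.5$ | $373.2$ |

Taking $C$ to be the Gram matrix of a design, Theorem 1 bounds the number of observations that any design with normalized columns needs to reach a given sparse eigenvalue. We do not determine the exact constant for fixed $\lambda$, we do not treat sublinear sparsity, and we give no explicit $d_0$.

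Singularity alone is cheap. Corollary 1 of Blekherman et al. (2022) implies that the largest $\mu_s^2$ of a singular matrix with trace $d$ is $(d-s)/(d-1)$. For the rank, a volume argument of the kind used by Do Ba et al. (2010) gives the order $s\log(d/s)$ but misses the factor $\delta^{-2}$. The bound of Sarvotham and Baraniuk (2011) averages characteristic polynomials over supports and misses the logarithm. The lower bounds $s/\delta^2$ and $s\log(d/s)$ in Foucart and Rauhut (2013) are separate statements about two-sided restricted isometries. The finer results of Li et al. (2019) and Dong et al. (2026) concern particular random ensembles. We know of no earlier bound of order $\delta^{-2}s\log(d/s)$ under the one-sided hypothesis.

## 2 Proof of the Lower Bound

Assuming that the rank is too small, we construct a random sparse vector on which the quadratic form is too small. Its coordinates are drawn one at a time. After each draw we tilt the probabilities of the later draws so that they partly cancel it. Such updates are used in list sequential sampling (Bondesson and Thorburn, 2008) and in stochastic localization (Eldan, 2013).

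Without an upper isometry bound, tilting along the columns themselves may select many correlated columns and increase the form. We therefore tilt along residuals of the columns, from which these correlations have been removed. The same residuals give a cheap starting vector, which compensates for most of what the removal costs.

**Conventions.** By continuity, fix $\lambda_1\in(1/4,\lambda)$ with $\kappa\Psi(\lambda_1)<2$, and put $\Delta=\lambda-\lambda_1$. We choose $\varepsilon$ small in terms of $\lambda,\lambda_1,\kappa$, and then $\sigma$ small in terms of $\varepsilon$. Let

$$\ell=\log(1/\sigma),\qquad k=\lfloor\kappa s\ell\rfloor .$$

Suppose that for infinitely many $d$ a matrix of rank at most $k$ satisfies the hypotheses. Terms $o(1)$ refer to $d\to\infty$ along these values.

Constants in $O(\cdot)$ depend only on $\lambda,\lambda_1,\kappa$. Those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$, and those in $O_*(\cdot)$ on any parameter other than $d$. A quantity is *negligible* if it is $O_\varepsilon(\sigma^c)+o(1)$ for some $c=c(\varepsilon)>0$. This property survives square roots and multiplication by powers of $\ell$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\operatorname{avg}_i$ for $n^{-1}\sum_{i=1}^n$.

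The three lemmas of this section are proved in Section 3. The first removes large columns and large eigenvalues.

**Lemma 1.** *For large $d$ there are $n\in[\varepsilon d/2,d]$ and $A=[a_1,\dots,a_n]\in\mathbb R^{k\times n}$ with $\|a_i\|\le1$, $\|A\|^2\le M:=3/(\varepsilon\sigma)$, and*

$$\|Az\|^2\ge(\lambda-2\varepsilon)\|z\|^2\quad\text{whenever }\|z\|_0\le(1-\varepsilon)s.\tag{1}$$

The second provides the residuals.

**Lemma 2.** *Along a subsequence of $d$, there are $\beta\in[\lambda-5\varepsilon,1]$ and $m\in\mathbb N$, both independent of $d$, and vectors $\zeta_i\in\mathbb R^n$, $u_i\in\mathbb R^k$ such that:*

1. *$\|\zeta_i\|_0\le m$, $\|\zeta_i-e_i\|\le\varepsilon$, $\|A\zeta_i\|\le1$ and $\|u_i\|\le1$.*
2. *$\operatorname{avg}_i\langle a_i,u_i\rangle=\beta+o(1)$, $\operatorname{avg}_i\|u_i\|^2\le\beta+o(1)$ and $\operatorname{avg}_i\|A\zeta_i-u_i\|^2\le2\varepsilon^2+o(1)$.*
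3. *For each fixed $L$ and all large $d$, $\|[u_i]_{i\in E}\|^2\le2/\varepsilon^2$ for every set $E$ with $|E|\le L$.*

**Whitening.** Define

$$H=\operatorname{avg}_i u_iu_i^\top+\frac\varepsilon kI,\qquad \phi_i=H^{-1/2}u_i,$$

$$P=\operatorname{avg}_i\phi_i\phi_i^\top,\qquad D=\operatorname{avg}_i a_i\phi_i^\top,\qquad\gamma=\|D\|_F^2 .$$

Then $P=I-\frac\varepsilon kH^{-1}\preceq I$, $\|\phi_i\|^2\le k/\varepsilon$ and $\operatorname{avg}_i\|\phi_i\|^2\le k$. The matrix $\Phi=[\phi_i]$ has $\|\Phi\|^2\le n$, so $\gamma\le1$ and $\|D\|^2\le M/n$. By Lemma 2,

$$\langle H^{1/2},D\rangle_F=\beta+o(1),\qquad\operatorname{tr}(H)\le\beta+\varepsilon+o(1).\tag{2}$$

The Cauchy–Schwarz inequality then gives $\gamma\ge\beta-\varepsilon-o(1)$.

Put $Q=2/\varepsilon^4$. For sets $E$ of any fixed size and large $d$, part 3 of Lemma 2 gives

$$\|\Phi_E\|^2\le\varepsilon Qk,\qquad\text{hence}\qquad\sum_{i\in E}\langle\phi_i,x\rangle^2\le Qk^2\ \text{ if }\|x\|^2\le k/\varepsilon.\tag{3}$$

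In particular, for fixed $\eta>0$, large $d$ and every such $x$, at most $Q/\eta^2$ indices have $|\langle\phi_i,x\rangle|>\eta k$.

**Parameters.** Set

$$r=\frac{\lambda_1}{\beta},\qquad\omega=\frac{1-\beta}{\lambda_1(1-r)},\qquad h=(1-4\varepsilon)\ell,\qquad R=\sigma^{\varepsilon-1}.$$

For small $\varepsilon$ we have $1-r\ge\Delta/2$, so $\omega=O(1)$. We will repeatedly use that $s/n$ and $Rk/n$ are negligible and that $Mk/n=O_\varepsilon(\ell)$.

Time runs over $[-\omega,1]$. Define

$$W(t)=\min(1,1-t),\qquad g(t)=\frac{1-r}{r+(1-r)W(t)},\qquad f=gW,\qquad G(\tau)=\varepsilon+\int_{-\omega}^\tau g^2dt .$$

Then $g\le3$, $0\le f\le1$, and $f=1-r$ for $t<0$. Direct integration gives

$$\int_0^1(2f-f^2)\,dt=1-r,\qquad\int_0^1G\,d\tau=\varepsilon+\psi(r)+\omega(1-r)^2\le\varepsilon+\Psi(\lambda_1).\tag{4}$$

The inequality holds because $\omega(1-r)=1/\lambda_1-1/r$.

Let $v_i=\varepsilon+\|\phi_i\|^2/k$, so that $\varepsilon\le v_i\le2/\varepsilon$ and $\operatorname{avg}_iv_i\le1+\varepsilon$. By averaging over random signs, we can fix $\chi_i\in\{\pm1\}$ with

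$$\|\operatorname{avg}_i\chi_i\sqrt{v_i}\,a_i\|^2+\|\operatorname{avg}_i\chi_iA\zeta_i\|^2+\|\operatorname{avg}_i\chi_i\zeta_i\|^2\le7/n.\tag{5}$$

At time $t$, index $j$ has a direction $x_j(t)$ and a weight $w_j(t)$:

$$x_j=\zeta_j,\quad w_j=\chi_j\sqrt{\frac{m(1+\omega)}{\varepsilon s}}\quad(t<0),\qquad\qquad x_j=e_j,\quad w_j=\chi_j\sqrt{\frac{2h}{kv_jG(t)}}\quad(t\ge0).$$

**The random vector.** For every $\tau\in[0,1]$ we maintain numbers $Z_i(t,\tau)$, starting from $Z_i(-\omega,\tau)=1$. They record the tilt planned at time $t$ for the draws at time $\tau$. Put $q_j(t)=1$ for $t<0$ and $q_j(t)=Z_j(t-,t)$ for $t\ge0$.

Index $j$ is drawn with intensity $q_j(t)/(nw_j(t)^2)$, and each draw adds $w_j(t)x_j(t)$ to a vector that starts at zero. Let $z$ be its final value. Let $\bar N_j$ be the counting process of index $j$ minus its compensator.

To define the update, abbreviate $Z_i=Z_i(t-,\tau)$ and set

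$$Y_i=\min\{Z_i,(R/2-Z_i)_+\},\qquad S=\operatorname{avg}_jq_j\phi_j\phi_j^\top,\qquad S'=\operatorname{avg}_iZ_i\phi_i\phi_i^\top,$$

$$B=\big(I+(S-I)_++(S'-I)_+\big)^{-1},\qquad K_{ij}=\phi_i^\top B\phi_j .$$

Since $B^{-1}$ dominates $I$, $S$ and $S'$, we have

$$BSB\preceq B\preceq I,\qquad B^{1/2}S'B^{1/2}\preceq I.\tag{6}$$

Let $K^\circ$ be $K$ with its entries clipped to $[-\eta k,\eta k]$, and let $K^+=K-K^\circ$. We take $\eta=\ell^{-2}$ for $t\ge0$. For $t<0$ we take a sufficiently small $\eta>0$ independent of $d$. In both cases $|g(t)w_i(\tau)w_j(t)K^\circ_{ij}|\le\varepsilon$. By (3), each row and column of the symmetric matrix $K^+$ has at most $Q/\eta^2$ nonzero entries, and

$$\sum_i(K^+_{ij})^2\le Qk^2,\qquad\sum_i|K^+_{ij}|\le Qk/\eta.\tag{7}$$

The update is

$$dZ_i(t,\tau)=-g(t)\,w_i(\tau)\,Y_i\sum_jK^\circ_{ij}\,w_j(t)\,d\bar N_j(t).\tag{8}$$

Between draws, (8) is a differential equation for the continuous function $\tau\mapsto Z(t,\tau)$, with a right side that is Lipschitz in this function. Jumps have relative size at most $\varepsilon$, and $Z_i$ does not move above $R/2$, so $0\le Z_i\le R$. The intensities are bounded, the process is well defined, and each $Z_i(\cdot,\tau)$ is a martingale of mean one.

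For bounded predictable $b_j$ with values in a Euclidean space, we have the isometry

$$\mathrm E\Big\|\int\sum_jb_jw_j\,d\bar N_j\Big\|^2=\int[b]_t^2\,dt,\qquad\text{where }[b]_t^2:=\mathrm E\operatorname{avg}_jq_j\|b_j\|^2.\tag{9}$$

The third lemma says that the tilts barely change second moments.

**Lemma 3.** *Uniformly in $t\le\tau$, the quantities*

$$\mathrm E\operatorname{avg}_i(Z_i-Y_i),\qquad\mathrm E\|\operatorname{avg}_iZ_ia_i\phi_i^\top-D\|_F^2,\qquad k^{-1}\mathrm E\|S'-P\|_F^2$$

*are negligible, and $\operatorname{Var}(\operatorname{avg}_iv_iZ_i)=O_*(1/n)$.*

Taking $\tau=t$ gives the same estimates for the $q_j$ and for $S$ when $t\ge0$. For $t<0$ we have $S=P$.

**Sparsity and norm of $z$.** The number of draws before time $0$ is Poisson with mean at most $\varepsilon s/m$, and each uses at most $m$ coordinates. The number of later draws has compensator

$$\frac{k}{2h}\int_0^1G(\tau)\operatorname{avg}_jv_jq_j(\tau)\,d\tau .$$

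By (4), its mean is at most

$$\frac{\kappa(1+\varepsilon)(\Psi(\lambda_1)+\varepsilon)}{2(1-4\varepsilon)}\,s\le(1-3\varepsilon)s$$

for small $\varepsilon$. The compensator has variance $O_*(n)$ by Lemma 3, and the compensated count has variance at most $s$. Hence the event $\mathcal G=\{\|z\|_0\le(1-\varepsilon)s\}$ has probability $1-o(1)$.

Next, write

$$z=z^\circ+\int\operatorname{avg}_j\frac{q_jx_j}{w_j}\,dt,\qquad z^\circ=\int\sum_jx_jw_j\,d\bar N_j .$$

The integrand of the $dt$ term has mean square $O(s/n)$ for $t<0$, by (5). For $t\ge0$ its mean square is $O_\varepsilon(Rk/n)$, since $\mathrm Eq_j^2\le R$. Both are negligible.

By (9), $\mathrm E\|z^\circ\|^2\ge1+\omega-O(\varepsilon)$. The martingale $z^\circ$ has bounded jumps and predictable quadratic variation at most $4\omega+R$. The Burkholder–Rosenthal inequality thus gives $\mathrm E\|z^\circ\|^4=O_*(1)$, so $\mathrm E[\|z^\circ\|^2\mathbf 1_{\mathcal G^c}]=o(1)$. Applying (1) on $\mathcal G$, we obtain

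$$\mathrm E\|Az\|^2\ge\lambda(1+\omega)-O(\varepsilon)-\text{negligible}.\tag{10}$$

**The norm of $Az$.** Substitute (8) for the $q_j$ in the $dt$ term above and exchange the order of integration, which is valid path by path. This gives

$$Az=y_0+\int\sum_j\Big(Ax_j-g(t)\int_{\max(t,0)}^1\rho_j(t,\tau)\,d\tau\Big)w_j\,d\bar N_j,\qquad\rho_j=\operatorname{avg}_iY_iK^\circ_{ij}a_i .$$

Here $y_0=\int\operatorname{avg}_j(Ax_j/w_j)\,dt$ is deterministic, and its norm is negligible by (5). The inner integral runs over an interval of length $W(t)$. By (9) and convexity,

$$\mathrm E\|Az\|^2\le\|y_0\|^2+\int_{-\omega}^1\ \sup_{\max(t,0)\le\tau\le1}[Ax-f\rho]_t^2\,dt.\tag{11}$$

We first show that $\rho_j$ may be replaced by $DB\phi_j$. We have

$$\rho_j-DB\phi_j=X_1B\phi_j-X_2B\phi_j-\operatorname{avg}_iY_iK^+_{ij}a_i,$$

where $X_1=\operatorname{avg}_i(Z_i-1)a_i\phi_i^\top$ and $X_2=\operatorname{avg}_i(Z_i-Y_i)a_i\phi_i^\top$. For any random matrix $X$, (6) gives

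$$[XB\phi]_t^2=\mathrm E\operatorname{tr}(XBSBX^\top)\le\mathrm E\|XB^{1/2}\|_F^2.\tag{12}$$

Each of the three error terms is negligible in the norm $[\cdot]_t$:

- For $X_1$, this follows from (12) and Lemma 3.
- For $X_2$, we have $\|X_2B^{1/2}\|_F^2\le\|B^{1/2}S'B^{1/2}\|\operatorname{avg}_i(Z_i-Y_i)\|a_i\|^2$. Now use (6), (12) and Lemma 3.
- For $t\ge0$, the last term has norm at most $Q\ell^2Rk/n$ by (7). For $t<0$ we have $q_j=1$, and its squared norm is at most $Mn^{-3}\,\mathrm E\sum_{i,j}Y_i^2(K^+_{ij})^2\le Q(Mk/n)(Rk/n)$.

Furthermore, since $P\preceq I$,

$$\|D-DB\|_F^2\le\frac Mn\operatorname{tr}(I-B)\le\frac{M\sqrt k}{n}\big(\|S-P\|_F+\|S'-P\|_F\big),\tag{13}$$

which has negligible expectation by Lemma 3.

We now expand $[Ax-fDB\phi]_t^2$. By (12), the quadratic term in $f$ is at most $f^2\gamma$.

For $t\ge0$, the inner product in the cross term is $\mathrm E\langle\operatorname{avg}_jq_ja_j\phi_j^\top,DB\rangle_F$. By Lemma 3 and (13), it differs negligibly from $\gamma$. Hence

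$$[Ax-f\rho]_t^2\le1-(2f-f^2)\gamma+\text{negligible}.$$

For $t<0$, Lemma 2 lets us replace $A\zeta_j$ by $u_j$ at a cost of $O(\varepsilon)+o(1)$. The inner product becomes $\mathrm E\langle H^{1/2}P,DB\rangle_F$. Since $\|H^{1/2}-H^{1/2}P\|_F=\frac\varepsilon k\|H^{-1/2}\|_F\le\sqrt\varepsilon$, equations (2) and (13) give

$$[Ax-f\rho]_t^2\le\beta-2(1-r)\beta+(1-r)^2\gamma+O(\sqrt\varepsilon)+\text{negligible}.$$

Inserting these bounds in (11) and using (4), we find $\mathrm E\|Az\|^2\le T(\gamma)+O(\sqrt\varepsilon)+\text{negligible}$, where

$$T(\gamma)=\omega\big(\beta-2(1-r)\beta+(1-r)^2\gamma\big)+1-(1-r)\gamma .$$

**Conclusion.** Our choices of $r$ and $\omega$ give $T(\beta)=\lambda_1(1+\omega)$ and

$$T(\gamma)-T(\beta)=(\gamma-\beta)(1-r)\frac{1-\beta-\lambda_1}{\lambda_1}.$$

If $\gamma<\beta$, this difference is $O(\varepsilon)+o(1)$. If $\gamma\ge\beta$, we use $\gamma-\beta\le1-\beta$ and $1-\beta-\lambda_1\le\Delta+5\varepsilon$. The latter is where $\lambda\ge1/2$ is needed. The difference is then at most $\omega(1-r)^2(\Delta+5\varepsilon)\le\omega\Delta+O(\varepsilon)$. In both cases,

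$$\mathrm E\|Az\|^2\le\lambda(1+\omega)-\Delta+O(\sqrt\varepsilon)+\text{negligible}.$$

Together with (10), this gives $\Delta\le O(\sqrt\varepsilon)+O_\varepsilon(\sigma^c)+o(1)$. That is false when $\varepsilon$ is small, $\sigma$ is small in terms of $\varepsilon$, and $d\to\infty$. Theorem 1 follows. $\square$

## 3 Proofs of the Lemmas

*Proof of Lemma 1.* We use Maurey's sampling argument, in the manner of the transfer principle of Oliveira (2016).

At least $\varepsilon d/2$ diagonal entries of $C$ are at most $1+\varepsilon$. Let $C'$ be the corresponding $n\times n$ principal submatrix, divided by $1+\varepsilon$. Its diagonal entries are at most $1$, and $\mu_s^2(C')\ge\lambda':=\lambda/(1+\varepsilon)$.

Factor $C'(I+C'/M)^{-1}=A^\top A$ with $A\in\mathbb R^{k\times n}$. Then $\|a_i\|\le1$, $\|A\|^2\le M$, and

$$\|Az\|^2=\min_x\left\{(z-x)^\top C'(z-x)+M\|x\|^2\right\}.$$

Let $\|z\|_0\le(1-\varepsilon)s$ and fix $x$. Let $\hat x$ be the average of $p=\lfloor\varepsilon s\rfloor$ independent copies of $nx_ie_i$, with $i$ uniform. Then $\mathrm E\hat x=x$ and $z-\hat x$ is $s$-sparse. Hence

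$$\lambda'\|z-x\|^2\le\mathrm E\,(z-\hat x)^\top C'(z-\hat x)\le(z-x)^\top C'(z-x)+\frac np\|x\|^2 .$$

For large $d$ we have $M-n/p\ge1/\varepsilon$. Therefore

$$\|Az\|^2\ge\min_x\left\{\lambda'\|z-x\|^2+\|x\|^2/\varepsilon\right\}=\frac{\lambda'}{1+\varepsilon\lambda'}\|z\|^2\ge(\lambda-2\varepsilon)\|z\|^2.\qquad\square$$

*Proof of Lemma 2.* The vectors are residuals from a sparse regression of each column on the matrix, as in the debiasing method of Zhang and Zhang (2014). We choose the sparsity by an energy increment argument of the kind used for regularity lemmas (Lovász and Szegedy, 2007). Let

$$F_i(\zeta)=\|A\zeta\|^2+\varepsilon^{-2}\|\zeta-e_i\|^2,\qquad V_d(p)=\operatorname{avg}_i\min_{\|\zeta\|_0\le p}F_i(\zeta).$$

Since $F_i(e_i)\le1$, a minimizer $\zeta$ has $\|A\zeta\|\le1$ and $\|\zeta-e_i\|\le\varepsilon$. In particular, its support contains $i$. Differentiating in the feasible direction $\zeta-e_i$ gives

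$$\langle a_i,A\zeta\rangle=F_i(\zeta).\tag{14}$$

Pass to a subsequence on which $V_d(p)\to V(p)$ for every $p$. The limits decrease to some $\beta\le1$. Choose $m$ with $V(m)\le\beta+\varepsilon^2$, and let $\zeta_i$ be minimizers at sparsity $m$. By (1),

$$\beta\ge(\lambda-2\varepsilon)(1-\varepsilon)^2-\varepsilon^2\ge\lambda-5\varepsilon .$$

Now let $p=p_d\to\infty$ so slowly that both $V_d(p)$ and $V_d(p^2)$ tend to $\beta$. Let $\xi_i$ be minimizers at sparsity $p$, and put $u_i=A\xi_i$. Part 1 is immediate, and the first two statements of part 2 follow from (14) and the definition of $F_i$. For large $d$ the midpoint of $\zeta_i$ and $\xi_i$ is $p^2$-sparse, so

$$V_d(p^2)\le\tfrac12\big(V_d(m)+V_d(p)\big)-\tfrac14\operatorname{avg}_i\|A\zeta_i-u_i\|^2 .$$

This completes part 2.

For part 3, put $\theta_d=V_d(p)-V_d(p^2)\to0$. Choose $L_d\to\infty$ with $L_d\le p$ and $L_d\theta_d\to0$. Write $\Xi=[\xi_i]$ and $U=A\Xi$. Take a maximal family of unit vectors $y_1,\dots,y_J$ that have disjoint supports of size at most $L_d$ and satisfy $\|Uy_l\|^2>2/\varepsilon^2$. Let $\Pi=\sum_ly_ly_l^\top$, an orthogonal projection. The columns of $\Xi(I-\Pi)$ are $p^2$-sparse, and

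$$\|U(I-\Pi)\|_F^2\le\|U\|_F^2-2J/\varepsilon^2,\qquad\|\Xi(I-\Pi)-I\|_F^2\le\|\Xi-I\|_F^2+J .$$

It follows that $J\le\varepsilon^2n\theta_d$, so the supports of the $y_l$ cover $o(n)$ indices. Redefine $u_i=0$ at those indices. Parts 1 and 2 are unaffected, and part 3 follows from maximality. $\square$

*Proof of Lemma 3.* By (6), $\operatorname{avg}_jq_jK_{ij}^2=\phi_i^\top BSB\phi_i\le kv_i$. Hence the squared relative jumps of $Z_i$, summed against the intensities, are at most

$$g(t)^2w_i(\tau)^2kv_i=2h\,g(t)^2/G(\tau).$$

The integral of this bound up to time $\tau$ is at most $2h$. For $|x|\le\varepsilon$,

$$(1+x)^{1+\varepsilon}-1-(1+\varepsilon)x\le\frac{\varepsilon(1+\varepsilon)}{2(1-\varepsilon)}x^2 .$$

Itô's formula for jump processes and Gronwall's inequality now give

$$\mathrm EZ_i^{1+\varepsilon}\le\exp\left(\frac{\varepsilon(1+\varepsilon)h}{1-\varepsilon}\right)\le e^{\varepsilon(1-2\varepsilon)\ell}.$$

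Since $Z_i-Y_i\le Z_i\mathbf 1\{Z_i>R/4\}$, we obtain $\mathrm E(Z_i-Y_i)\le(4/R)^\varepsilon\,\mathrm EZ_i^{1+\varepsilon}\le4\sigma^{\varepsilon^2}$. This proves the first estimate.

We treat the next two together. Let $y_i$ be either $a_i$ for all $i$, or $\phi_i/\sqrt k$ for all $i$. In both cases $\|y_i\|^2\le1/\varepsilon$, and the Gram matrix of the $y_i$ has operator norm $O_*(1)$ and Frobenius norm $O_*(\sqrt n)$. Put $c_i=Y_iw_i(\tau)$, so that $|c_i|\le O_\varepsilon(\sqrt{\ell/k})\,Y_i$. By (8) and (9), it suffices to show that

$$\mathrm E\operatorname{avg}_jq_j\big\|\operatorname{avg}_ic_iK^\circ_{ij}\,y_i\phi_i^\top\big\|_F^2$$

is negligible uniformly in time. We bound this expression with $K^+$ and with $K$ in place of $K^\circ$.

Each column of $K^+$ has support of bounded size. By (3) and (7),

$$\big\|\operatorname{avg}_ic_iK^+_{ij}\,y_i\phi_i^\top\big\|_F^2\le\frac{Qk}{n^2}\sum_ic_i^2(K^+_{ij})^2=O_\varepsilon\big(\ell\,(Rk/n)^2\big).$$

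This is negligible, and $\mathrm Eq_j=1$.

With $K$, the expression inside the expectation equals

$$\frac1{n^2}\sum_{i,l}c_ic_l\langle y_i,y_l\rangle\langle\phi_i,\phi_l\rangle\Gamma_{il},\qquad\Gamma=\Phi^\top BSB\,\Phi .$$

By (6), $\|\Gamma\|_F\le n\sqrt k$. Fix $\eta'>0$ and split the sum in two.

- Pairs with $|\langle\phi_i,\phi_l\rangle|\le\eta'k$ contribute at most $n^{-2}\max_ic_i^2\cdot\eta'k\cdot O_*(\sqrt n)\cdot n\sqrt k=O_*(1)\,\eta'$, by Cauchy–Schwarz. The constant does not depend on $\eta'$.
- For each $i$, the remaining indices $l$ form a set of bounded size. On that set, (3) and Cauchy–Schwarz give $\sum_l|\langle\phi_i,\phi_l\rangle\Gamma_{il}|\le Qk^2$. Since $Y_l\le R$ and $\mathrm EY_i\le1$, these pairs contribute $O_\varepsilon(\ell Rk/n)$ in expectation.

Letting $d\to\infty$ and then $\eta'\to0$ proves the second and third estimates.

Finally, (7) gives $\|K^\circ\|\le\|K\|+\|K^+\|\le n+Qk/\eta=O_*(n)$, and $\sum_iv_i^2c_i^2=O_*(1)$. By (8) and (9),

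$$\operatorname{Var}(\operatorname{avg}_iv_iZ_i)\le\int g^2\,\frac{R}{n^3}\,\mathrm E\Big[\|K^\circ\|^2\sum_iv_i^2c_i^2\Big]dt=O_*(1/n).\qquad\square$$

## 4 Proof of the Upper Bound

*Proof of Proposition 2.* Choose $\lambda_2\in(\lambda,1)$ with $\kappa\psi(\lambda_2)>2$, and $\Lambda>1$ with $\psi(\Lambda)=\psi(\lambda_2)$. Fix $\eta\in(0,1)$ so small that

$$b:=\sqrt{\lambda_2}-\frac{\eta\sqrt\Lambda}{1-\eta}>\sqrt\lambda .$$

Let $k=\lfloor\kappa s\log(1/\sigma)\rfloor$, and let $A\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1/k)$ entries. For a unit vector $z$, the Chernoff bound for the $\chi^2$ distribution gives

$$\Pr\left[\|Az\|^2\notin[\lambda_2,\Lambda]\right]\le2e^{-k\psi(\lambda_2)/2}.$$

Take an $\eta$-net of the unit sphere on each support of size $s$, with at most $(3ed/(\eta s))^s$ points in total. For small $\sigma$, a union bound shows that with probability $1-o(1)$ every net point has $\|Az\|^2\in[\lambda_2,\Lambda]$.

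On this event, every submatrix of $s$ columns has norm at most $\sqrt\Lambda/(1-\eta)$. Hence $\|Az\|\ge b$ for all $s$-sparse unit vectors $z$. Since $\|A\|_F^2/d\to1$ in probability, the matrix $C=dA^\top A/\|A\|_F^2$ has the required properties with probability $1-o(1)$. $\square$

It remains to compare the two thresholds. The function maximized in $\Psi(\lambda)$ is concave in $r$, and its maximum is at

$$\frac1r=\frac{1+\sqrt{4/\lambda-3}}{2}.$$

This gives the table in Section 1. With $\delta=1-\lambda$,

$$0\le\Psi(\lambda)-\psi(\lambda)=\max_{\lambda\le r\le1}\int_\lambda^r\frac{(1-y)^2-(r-y)}{y^2}\,dy\le\frac{\delta^4}{2\lambda^2}.$$

Since $\psi(1-\delta)=\delta^2/2+\delta^3/3+\cdots\ge\delta^2/2$, we conclude that

$$0\le\frac2{\psi(\lambda)}-\frac2{\Psi(\lambda)}\le\frac4{\lambda^2},\qquad\frac{2}{\psi(1-\delta)}=\frac4{\delta^2}-\frac8{3\delta}+O(1)\quad(0<\delta\le1/2).$$
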